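# Windowed Spectral Targeting of λ-GARCH Models and a $T^{3/4}$ Threshold for the Number of Assets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which eigenvectors of an orthogonal GARCH model can be estimated in polynomial time from $T$ observations on $p$ assets. We assume eighth order moments, geometric mixing, weak volatility spillovers and $p\le T/\mathrm{polylog}(T)$. We propose an estimator that searches for volatility clustering within windows of consecutive sample principal components. For an arbitrary spectrum, it recovers every self-exciting component for which an explicit index of eigenvalue crowding is polylogarithmically small. The rate is $\sqrt{p/T}$, up to logarithms. When the index is polylogarithmically large, no low-degree polynomial can even detect a symmetric GARCH component hidden among Gaussian ones. For evenly spread eigenvalues the two bounds meet at $p= T^{3/4}$, up to logarithms. By contrast, in the diagonal model with Gaussian innovations, the sample eigenvectors used in spectral targeting fail for the bulk of the spectrum once $p\gg\sqrt{T\log T}$.

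**Keywords:** Multivariate GARCH, Principal components, High-dimensional asymptotics, Computational lower bounds.

**JEL classifications:** C32, C38, C55, C58.

## 1 Introduction

Orthogonal GARCH models reduce a $p$-dimensional volatility problem to $p$ single equations, provided that the eigenvectors of the covariance matrix are known. The spectral targeting estimator (STE) of Hetland (2020) takes them from the sample covariance matrix, and then fits the λ-GARCH model of Hetland, Pedersen and Rahbek (2019) one equation at a time. It is designed for large portfolios, but its theory keeps $p$ fixed and requires simple eigenvalues. This leaves open how large a portfolio can be handled with $T$ observations, by the STE or by any other feasible method.

The eigenvectors are identified in two ways, and the standard theory for each stops near $p=\sqrt T$.

First, they diagonalize the unconditional covariance matrix. To first order, the $i$th sample eigenvector of Gaussian data has squared error $T^{-1}\sum_{j\ne i}\lambda_i\lambda_j/(\lambda_i-\lambda_j)^2$ (Anderson, 1963). This is of order $p^2/T$ for evenly spread eigenvalues. The relative perturbation bounds of Jirak and Wahl (2018) accordingly cover about $\sqrt T$ eigenvectors of a polynomially decaying spectrum. Bi et al. (2026) show that a similar sum governs Gaussian sources observed in several environments, and that two environments require $T\gg p^2$.

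Second, the eigenvectors are identified by volatility clustering or by non-Gaussianity. Fan, Wang and Yao (2008) and Boswijk and van der Weide (2011) use this for fixed $p$. For independent components with slightly more than eight moments, Auddy and Yuan (2025) give a polynomial-time estimator when $T\gtrsim p^2$, with low-degree evidence that this is necessary. Vempala and Xiao (2015) state a nearly linear sample bound for independent sources that are all non-Gaussian. That setting excludes both spillovers and the models in our lower bound.

We show that the two kinds of information together reach $p=T^{3/4}$. For $p>\sqrt T$ the individual sample eigenvectors are wrong, but each true eigenvector still lies near the span of about $k=p^2/T$ consecutive ones. Volatility clustering separates $k$ directions when $T\gtrsim k^2$, which gives $p^4\lesssim T^3$.

The results hold for every spectrum and are stated in terms of the crowding index
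$$\Delta_i=\sum_{j=1}^p\frac{1}{\sqrt T+T(\lambda_i-\lambda_j)^2/(\lambda_i\lambda_j)}.\tag{1.1}$$
This is Anderson's sum with $\sqrt T$ added to each denominator.

- **Estimation (Theorem 4.1).** Assume eighth order moments, mixing, weak spillovers and $p\le T/\mathrm{polylog}(T)$. A polynomial-time estimator then recovers every self-exciting component with $\Delta_i\le1/\mathrm{polylog}(T)$. Repeated eigenvalues and arbitrary condition numbers are allowed.
- **Lower bound (Theorem 4.2).** If $p\le T$ and $\Delta_i\ge\mathrm{polylog}(T)$, low-degree polynomials cannot distinguish a symmetric GARCH component $i$ with eight moments from Gaussian noise, when the other components are Gaussian.

To our knowledge, the criterion (1.1) and the exponent $3/4$ are new, also for independent observations.

Several tools are borrowed. The localization of eigenvectors uses the resolvent method of Marchenko and Pastur (1967); see Ledoit and Péché (2011) for eigenvector overlaps when $p/T$ converges. The search uses Gaussian contractions of a fourth order tensor, as in Schramm and Steurer (2017). The lower bound uses the framework of Hopkins (2018) and Kunisky, Wein and Bandeira (2022), and its isotropic case is close to Mao and Wein (2021). With unequal eigenvalues the null distribution is no longer a product measure. We handle this with the curvature of the rotation group, an idea used for matrix integrals by Collins, Guionnet and Maurel-Segala (2009). Bardone and Goldt (2024) observed, in a spiked model, that second moments can accelerate learning from higher ones.

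Section 2 gives the model and Section 3 the estimator. Section 4 states the main results, Section 5 applies them, and Section 6 concludes. The appendices contain the proofs.

### 1.1 Notation

We write $L=\log T$. The Euclidean and operator norms are $\|\cdot\|$. The Frobenius norm of a matrix or tensor is $\|\cdot\|_F$, with inner product $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_{L^q}$ is the $L^q$ norm of a random variable. The space of symmetric $d\times d$ matrices is $\mathbb S_d$, and it carries the Frobenius inner product. The unit vectors are $e_j$, $\iota$ is a vector of ones, $y^{\odot2}$ is the elementwise square of $y$, and $\mathrm i=\sqrt{-1}$. The positive constants $c$ and $C$ may change from line to line and depend only on the constant $M\ge2$ in the assumptions.

## 2 The λ-GARCH model

Let $V=(V_1,\dots,V_p)$ be orthogonal and let $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_p)$ be positive definite. Returns follow
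$$X_t=V\Lambda^{1/2}\eta_t,\qquad \eta_{j,t}=h_{j,t}^{1/2}z_{j,t},\tag{2.1}$$
$$h_t=(I-A-B)\iota+A\eta_{t-1}^{\odot2}+Bh_{t-1}.\tag{2.2}$$
The $z_{j,t}$ are independent across $j$ and $t$, identically distributed across $t$, and have mean zero and variance one. The matrices $A=(a_{jl})$ and $B=\mathrm{diag}(b_j)$ are nonnegative, and $(I-A-B)\iota$ has positive entries.

We take the stationary non-anticipative solution. It has $Eh_t=\iota$ and $H=EX_tX_t'=V\Lambda V'$. This is the targeted λ-GARCH model in standardized form: the conditional eigenvalues are $\lambda_jh_{j,t}$, and the ARCH matrix of Hetland (2020) is $\Lambda A\Lambda^{-1}$. All parameters, including $p$, may depend on $T$.

Volatility clustering is summarized by the $p\times p$ matrix $\Theta$ with entries
$$\Theta_{jl}=\mathrm{Cov}(\eta_{j,t}^2,\eta_{l,t-1}^2).$$

## 3 Windowed spectral targeting estimation

The estimator replaces the first step of the STE. It uses the constant $M$ of Section 4 and no knowledge of the spectrum.

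### 3.1 The moment estimators

For a linear transformation $x_t\in\mathbb R^d$ of the returns, define the linear map
$$\mathcal K(g)=\mathrm{Cov}(x_{t-1}'gx_{t-1},\ x_tx_t'),\qquad g\in\mathbb S_d.$$
Let $(\tilde x_{t-1},\tilde x_t)$ be an independent copy of $(x_{t-1},x_t)$, and put $W_s=x_sx_s'-\tilde x_s\tilde x_s'$. Then
$$\mathcal Y(g)=\tfrac12\langle W_{t-1},g\rangle W_t\tag{3.1}$$
is unbiased for $\mathcal K(g)$.

We average such statistics with the robust mean of Minsker (2018, Theorem 3.1 and Corollary 3.1). Let $Y_1,\dots,Y_n$ be iid $d'\times d'$ matrices with $\|EYY'\|\le\sigma^2$ and $\|EY'Y\|\le\sigma^2$. For symmetric matrices the robust mean is
$$\hat Y=\frac1{n\vartheta}\sum_r\psi(\vartheta Y_r),\qquad \psi(x)=\mathrm{sign}(x)\log(1+|x|+x^2/2),\qquad \vartheta=\sigma^{-1}\sqrt{20L/n}.$$
Non-symmetric matrices are treated through their symmetric dilation. In both cases
$$P\big(\|\hat Y-EY\|\ge\sigma\sqrt{20L/n}\big)\le4d'T^{-10}.\tag{3.2}$$

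From $2n$ pairs of consecutive returns we form two estimators:

- $\hat{\mathcal K}$, the robust mean of the maps $\mathcal Y$, with $\sigma=32M^2d$;
- $\hat K(g)$, the robust mean of the matrices $\mathcal Y(g)$, with $\sigma=32M^2\sqrt d\,\|g\|_F$ and $\hat K(0)=0$.

### 3.2 The windowed estimator

Keep the pairs $(X_{t-1},X_t)$ for which $t$ is a multiple of $\lceil4ML\rceil+1$. Divide them equally among $\lceil2L\rceil$ rounds. Each round has one batch of $n$ pairs and three batches of $2n$ pairs, with $n$ as large as possible, so that $n\asymp T/L^2$. Put
$$k=\min\{p,\lfloor\sqrt n\,L^{-12}\rfloor\},\qquad m=\lceil\tfrac12\log_2n\rceil,\qquad\tau=L^{-4}.$$
Fix a smooth $\phi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1/4,\infty)$. Each round has three steps.

**Step 1 (windows).** Compute $S=n^{-1}\sum X_tX_t'$ from the first batch and order its eigenvectors by eigenvalue. A *window* is a $p\times k$ matrix $U$ of $k$ consecutive eigenvectors.

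**Step 2 (search).** For each window, take $x_t=U'S^{-1/2}X_t$ and compute $\hat{\mathcal K}$ from the second batch. Let $\hat{\mathcal K}^+$ be its pseudo-inverse after the singular values below $\tau$ are set to zero. Then run $n$ independent trials. A trial draws independent standard Gaussian elements $\xi_1,\dots,\xi_m$ of $\mathbb S_k$ and uses the third batch to compute
$$\Phi=\phi\big(\hat K(\hat{\mathcal K}^+\xi_m)\big)\cdots\phi\big(\hat K(\hat{\mathcal K}^+\xi_1)\big).$$
Its candidate is $\theta=U\hat u$, where $\hat u$ is a leading left singular vector of $\Phi$.

**Step 3 (validation).** Take $x_t=S^{-1/2}X_t$. For each candidate, compute $\hat K(\theta\theta')$ from the fourth batch. If its largest eigenvalue exceeds the second largest by at least $1/(2M)$, accept its leading unit eigenvector $\hat v$. Record the portfolio $\hat w=S^{-1/2}\hat v$. Record also $\hat\lambda$, a median of the eigenvalues of $S$ weighted by the squared coordinates of $\hat v$ in the eigenbasis of $S$.

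Finally, go through the accepted triples $(\hat v,\hat w,\hat\lambda)$ of all rounds. Keep a triple if $\hat v$ has absolute inner product below $1/2$ with every vector already kept.

Since $W_t$ has rank at most two, the procedure takes $O(T^5)$ arithmetic operations when $p\le T$, with spectral decompositions counted at cubic cost.

## 4 Large-sample properties of windowed spectral targeting

We make two assumptions on the standardized components. Neither involves $V$ or $\Lambda$.

**Assumption 4.1.** $\|\eta_t'g\eta_t-\mathrm{tr}\,g\|_{L^4}\le M\|g\|_F$ for every real $p\times p$ matrix $g$.

**Assumption 4.2.** The β-mixing coefficients of $\{\eta_t\}$ satisfy $\beta(r)\le Mp\,e^{-r/M}$.

We call component $i$ *self-exciting* if
$$y'\Theta y\ge y_i^2/M\ \text{ for all }y\in\mathbb R^p,\qquad\text{and}\qquad\Theta_{ii}-\Theta_{ji}\ge1/M\ \text{ for all }j\ne i.\tag{4.1}$$

**Theorem 4.1.** *Let Assumptions 4.1 and 4.2 hold, with $2\le p\le TL^{-30}$ and $T\ge C$. With probability at least $1-T^{-1/2}$, the outputs can be signed and labelled $(\hat V_i,\hat w_i,\hat\lambda_i)$ by distinct indices $i\in\hat I$ so that:*

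*(i) for every $i\in\hat I$,*
$$\|\hat V_i-V_i\|+\|\Lambda^{1/2}V'\hat w_i-e_i\|+|\hat\lambda_i/\lambda_i-1|\le C\sqrt{pL^3/T};$$

*(ii) $\hat I$ contains every self-exciting component with $\Delta_i\le L^{-30}$.*

Assumption 4.1 requires eighth order moments and excludes a volatility factor common to all components. Lemma C.1 gives primitive conditions, uniform in $p$, for both assumptions and for (4.1). They cover the diagonal model, in which some components may be homoskedastic and others may have identical dynamics. When every component has its own ARCH effect, they also cover any spillover network whose off-diagonal row and column sums in $A$ are below a small constant.

The second term in (i) controls the estimated component series, which is the input to the second step of the STE.

**Corollary 4.1.1 (Second step).** *Under the conditions of Theorem 4.1, with probability tending to one,*
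$$\max_{i\in\hat I}\frac1T\sum_{t=1}^T(\hat w_i'X_t-\eta_{i,t})^2\le CpL^3/T.$$
*Suppose that component $i$ satisfies the conditions in (ii) and receives no spillovers, and that $(a_{ii},b_i)$ and the law of $z_{i,t}$ do not vary with $T$. Fit a GARCH(1,1) model with intercept $1-a-b$ to $\hat w_i'X_t$ by Gaussian quasi maximum likelihood, over a compact subset of $\{a,b\ge0,\ a+b<1\}$ containing $(a_{ii},b_i)$. This estimator is consistent.*

**Remark 4.1.1 (Independent observations).** Let $A=B=0$, and let the $z_{j,t}$ have bounded eighth moments and nonnegative excess kurtoses. Replace (3.1) by
$$\tfrac12\langle W_t,g\rangle W_t-\tfrac12\langle W_t^*,g\rangle W_t^*,\qquad W_t^*=x_t\tilde x_t'+\tilde x_tx_t'.$$
By the variance formula for quadratic forms, Lemma B.4 then holds with $\Theta$ equal to the diagonal matrix of excess kurtoses, and with $\sigma$ enlarged by a constant factor. The proof uses (3.1) only through that lemma. Hence Theorem 4.1 also holds for ordinary principal component analysis with independent leptokurtic scores.

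We now show that the condition on $\Delta_i$ cannot be relaxed by more than logarithmic factors within the class of low-degree methods.

**Assumption 4.3.** The scalar process $\{y_t\}$ is stationary, serially uncorrelated and equal in law to $\{-y_t\}$. It has $Ey_t^2=1$, $Ey_t^8\le M$ and $\beta(r)\le Me^{-r/M}$.

Every univariate GARCH process covered by Lemma C.1 qualifies. Polynomials of high degree in $y_t$ need not be integrable, so let $\bar y_t$ be $y_t$ clipped to $[-LT^{1/8},LT^{1/8}]$. Clipping alters the sample with probability at most $ML^{-8}$.

Fix a spectrum $\Lambda$, an index $i$, a set $\mathcal J\ni i$ and a degree $D\ge1$. Draw $V$ uniformly from the rotations of the coordinates in $\mathcal J$. Independently, multiply $\lambda_i$ by a factor $s$ that is uniform on $[1,1+(DL)^{10}T^{-1/4}]$. Consider two laws for $X_t=V\Lambda^{1/2}\eta_t$, $t\le T$:

- Under $P_0$, all $\eta_{j,t}$ are independent standard normal variables.
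- Under $P_1$, component $i$ is replaced by an independent copy of $\{\bar y_t\}$.

**Theorem 4.2.** *Let Assumption 4.3 hold, with $p\le T$ and $T\ge C$. If $\Delta_i\ge(DL)^{42}$, there is a set $\mathcal J\ni i$ such that every polynomial $f(X_1,\dots,X_T)$ of degree at most $D$ satisfies*
$$|E_1f-E_0f|\le L^{-1}\sqrt{\mathrm{Var}_0f}.$$

The degree may thus be a power of $T$ when $\Delta_i$ is a power of $T$. The factor $s$ tends to one, since $\Delta_i\le\sqrt T$ forces $(DL)^{10}\le T^{1/8}$.

The two theorems apply to the same testing problem. Under $P_0$ we have $\Theta=0$, and Step 3 accepts nothing with high probability. Checking whether the output is empty is therefore a polynomial-time test, and it detects a self-exciting component whenever Theorem 4.1(ii) applies.

Theorem 4.2 is unconditional as a statement about polynomials. For arbitrary polynomial-time algorithms it is the customary evidence of hardness rather than a proof.

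**Remark 4.2.1 (The obstacle is computational).** With exponential time, the condition on $\Delta_i$ in Theorem 4.1 can be dropped. For unit vectors $u$ and $\theta$, the statistic $u'\mathcal Y(\theta\theta')u$ has bounded variance. Medians of means therefore estimate its expectation within $C\sqrt{(p+L)/n}$, simultaneously over nets of constant mesh. This determines $\mathcal K(\theta\theta')$ to the same order in operator norm. Step 3 can then be run with every $\theta$ in the net as a candidate.

## 5 Illustrations

### 5.1 Evenly spread eigenvalues

**Corollary 5.1.** *Let $T\ge C$.*

*(i) Let Assumptions 4.1 and 4.2 hold, with all components self-exciting. Suppose that every interval of length $T^{-1/4}$ contains at most $M(1+pT^{-1/4})$ of the numbers $\log\lambda_j$. If $2\le p\le T^{3/4}L^{-31}$, then $\hat I=\{1,\dots,p\}$ in Theorem 4.1.*

*(ii) Suppose that at least $p/M$ eigenvalues lie in an interval $[x,Mx]$. If $T^{3/4}(DL)^{43}\le p\le T$, then $\Delta_i\ge(DL)^{42}$ for some $i$.*

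Both spectral conditions hold, for suitable $M$, when $\lambda_j\propto p+1-j$ and when $\lambda_j\propto j^{-\alpha}$ with fixed $\alpha>0$. They survive the addition of a bounded number of arbitrarily large factor eigenvalues. If instead all eigenvalues are equal, then $\Delta_i=p/\sqrt T$, and we recover the threshold $p=\sqrt T$ known from independent component analysis.

### 5.2 Comparison with the STE

**Proposition 5.2.** *Let $A$ be diagonal, let the innovations be Gaussian, and let $1-a_{jj}-b_j\ge1/M$ for all $j$. Let $2\le p\le T$, and let $\tilde V_1,\dots,\tilde V_p$ be the eigenvectors of $T^{-1}\sum_{t}X_tX_t'$. With $\mathcal I=\{i:\lambda_i\ge\mathrm{tr}(H)/(Mp)\}$,*
$$E\,\frac1p\sum_{r=1}^p\max_{i\in \mathcal I}|\tilde V_r'V_i|\le C\Big(\frac{T\log p}{p^2}\Big)^{1/3}.$$

For $p\gg\sqrt{T\log T}$, almost every sample eigenvector is thus nearly orthogonal to every $V_i$ with $i\in\mathcal I$. Shrinking the sample eigenvalues as in Ledoit and Wolf (2012), an extension proposed by Hetland (2020), leaves these eigenvectors unchanged.

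As an example, take the efficiency experiment of Hetland (2020). It has Gaussian innovations, $A=0.05I$, $B=0.85I$ and $\lambda_j=(p+1-j)/10$. Lemma C.1 applies because $E(0.05z^2+0.85)^4<0.69$. In the range $\sqrt{T\log T}\ll p\le T^{3/4}L^{-31}$, the STE recovers a vanishing fraction of the eigenvectors, while the windowed estimator recovers all of them.

## 6 Extensions and concluding remarks

Under the stated assumptions, the index (1.1) separates the eigenvectors that can be estimated in polynomial time from those that low-degree methods cannot detect, up to logarithmic factors. For evenly spread eigenvalues it raises the feasible number of assets from $T^{1/2}$ to $T^{3/4}$.

The results concern growth rates. We have not optimized the powers of $\log T$, and the tuning of Section 3 is not meant for sample sizes met in practice. The lower bound hides one GARCH component among Gaussian ones, so it does not cover the subclass in which every component is known to be heteroskedastic. We also do not treat fewer than eight moments, strong spillovers, or the estimation of a growing number of spillover coefficients.

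## Appendix A: Proofs

In the proofs of the theorems and corollaries, $T$ is large in terms of $M$. We use two consequences of Assumption 4.1: $\|a'\eta_t\|_{L^8}\le C\|a\|$ for every vector $a$, and $\|\Theta\|\le M^2$.

### A.1 Proof of Theorem 4.1

By Assumption 4.2, the law of the retained pairs is within total variation distance $T\cdot MpT^{-4}$ of the law of independent pairs. We therefore treat them as independent. Put
$$\epsilon_0=\sqrt{pL/n}\le C\sqrt{pL^3/T}\le CL^{-13.5},\qquad\Gamma=S^{-1/2}V\Lambda^{1/2}.$$
Then $x_t=U'\Gamma\eta_t$ in Step 2, and $x_t=\Gamma\eta_t$ in Step 3.

Call a round *regular* if the conclusions of Lemma B.1 hold and every robust mean in it has error at most $\sigma\sqrt{20L/n}$. The transformation and the argument of each robust mean are independent of the batch from which it is computed. A round uses at most $T^3$ robust means, each with $d'\le T$. By Lemma B.1, Lemma B.4 and (3.2), all rounds are regular except with probability $CL^5/T$.

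*Part (i).* In a regular round, let $O$ be the orthogonal matrix of Lemma B.1. For every candidate $\theta$, Lemma B.4 gives
$$\|\hat K(\theta\theta')-O\,\mathrm{diag}(d)\,O'\|\le C\epsilon_0,\qquad d=\Theta(\Gamma'\theta)^{\odot2},\tag{A.1}$$
because $\|d\|\le C$. Suppose that the candidate is accepted. By the Weyl and Davis–Kahan inequalities, $\pm\hat v$ is within $C\epsilon_0$ of $Oe_j$, where $d_j$ is the largest entry of $d$. By Lemma B.1, $\pm\hat v$ is then within $C\epsilon_0$ of $V_j$, and $\pm\Lambda^{1/2}V'\hat w=\pm\Gamma'\hat v$ is within $C\epsilon_0$ of $e_j$.

Lemma B.1 also gives $\|(\lambda_j^{1/2}S^{-1/2}-I)V_j\|\le C\epsilon_0$. By Chebyshev's inequality, $V_j$ puts weight at least $0.9$ on the eigenvalues of $S$ within relative distance $C\epsilon_0$ of $\lambda_j$. So $\hat v$ puts weight above $1/2$ on them, which bounds the error of $\hat\lambda$.

The final pass keeps exactly one triple for each index $j$ that occurs. This proves (i).

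*Part (ii).* Fix a self-exciting $i$ with $\Delta_i\le L^{-30}$, and fix a round. By Lemma B.3, with probability at least $0.9-o(1)$ the round is regular and some window satisfies (B.5).

By Lemma B.5, except with probability $\exp(-n^{0.2}/5)$ one of the $n$ trials in that window gives $\hat u$ within $CL^{-1/2}$ of $\pm U'\Gamma e_i$. Its candidate $\theta$ is then within $CL^{-1/2}$ of $\pm\Gamma e_i$. In (A.1) we obtain $\|d-\Theta e_i\|\le CL^{-1/2}$. By the second condition in (4.1), the candidate is accepted and yields the index $i$.

Each round therefore finds $i$ with probability at least $1-e^{-1}$. The rounds are independent, so all of them miss $i$ with probability at most $T^{-2}$. A union bound over $i$ completes the proof. ∎

### A.2 Proof of Theorem 4.2

*Choice of $\mathcal J$.* Put $\kappa=(DL)^{20}$ and $\rho_j=(\lambda_i-\lambda_j)^2/(\lambda_i\lambda_j)$. For $0\le l\le\lceil\log_2\sqrt T\rceil$, let $\mathcal J_l=\{j:\rho_j\le2^l/\sqrt T\}$. The terms of (1.1) with $\rho_j>1$ sum to at most $p/T\le1$. Hence
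$$\kappa^2L^2\le\Delta_i\le1+\sum_l\frac{2|\mathcal J_l|}{2^l\sqrt T}.$$
So for some $l$, the set $\mathcal J=\mathcal J_l$ has cardinality at least $\kappa^22^l\sqrt T$. In this proof, $k$ denotes that cardinality.

Rescale so that $\lambda_i=1$ before multiplication by $s$, and put $\delta^2=\kappa2^l/\sqrt T$. Then
$$\kappa\sqrt T\le k\le T,\qquad\kappa T\delta^2\le k,\qquad|s-1|\le\delta,\qquad|\lambda_j-1|\le\delta\quad(j\in\mathcal J).\tag{A.2}$$

The coordinates outside $\mathcal J$ are independent of the others and have the same law under $P_0$ and $P_1$. Integrating them out preserves both means and increases neither the degree nor the variance. We may thus assume that $p=k$, $E_0f=0$ and $E_0f^2\le1$.

*Hermite expansion.* Let $\eta^{(i)}\in\mathbb R^T$ be the path of component $i$. Let $\bar f(u)$ be the expectation of $f$ over $V$ and the other components, given $\sqrt s\,\eta^{(i)}=u$. It is a polynomial of degree at most $D$ on $\mathbb R^T$, and it depends neither on $s$ nor on the hypothesis.

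With $z\sim N(0,I_T)$, define
$$\mathcal T_m(s)=E\,(\nabla^m\bar f)(\sqrt s\,z),\qquad a_m^2=E\|\mathcal T_m(s)\|_F^2,$$
where the second expectation is over $s$. Let $\mathrm{He}_m$ be the Hermite tensor of order $m$. Then
$$\bar f(\sqrt s\,y)=\sum_{m\le D}\frac{s^{m/2}}{m!}\langle\mathcal T_m(s),\mathrm{He}_m(y)\rangle.$$
The term $m=0$ has mean $E_0f=0$. The odd terms have mean zero under $P_1$, by symmetry. Hence
$$|E_1f|\le\sum_{2\le m\le D,\ m\text{ even}}2^{m/2}a_m\|E\,\mathrm{He}_m(\bar y)\|_F.\tag{A.3}$$

*The traceless part of $\mathcal T_m$.* For a symmetric tensor $\mathcal S$ of order $m$, let $\mathrm{tr}\,\mathcal S$ be its contraction over two indices. Let $\mathcal S^\circ$ be its projection on the kernel of this contraction.

If $\mathcal S=\mathcal S^\circ$, then $\chi(y)=\langle\mathcal S,\mathrm{He}_m(y)\rangle=\langle\mathcal S,y^{\otimes m}\rangle$ is a homogeneous harmonic polynomial with $E\chi(z)^2=m!\|\mathcal S\|_F^2$. Gaussian integration by parts gives
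$$E_0[f\chi(\eta^{(i)})\mid s]=s^{m/2}\langle\mathcal T_m(s),\mathcal S\rangle.$$
By the Cauchy–Schwarz inequality and Lemma B.6,
$$\|\mathcal T_m(s)^\circ\|_F\le\sqrt{m!}\,(Cm/k)^{m/4}E_0[f^2\mid s]^{1/2}.$$

*The trace of $\mathcal T_m$.* The heat equation gives $\mathrm{tr}\,\mathcal T_m=2\,d\mathcal T_{m-2}/ds$. The entries of $\mathcal T_{m-2}$ are polynomials in $s$ of degree at most $D$. On an interval of length $\ell$, differentiation multiplies the $L^2$ norm of such a polynomial by at most $CD^2/\ell$ (Hille, Szegő and Tamarkin, 1937). Here $\ell=\sqrt\kappa\,T^{-1/4}$.

Combining the two bounds through Lemma B.7, and using $k\ge\kappa\sqrt T$, we get
$$a_m\le(CD)^m(\kappa\sqrt T)^{-m/4}+CD^3(\kappa\sqrt T)^{-1/2}a_{m-2}.$$
Since $a_0\le1$, induction gives $a_m\le(CD^2)^m(\kappa\sqrt T)^{-m/4}$ for even $m$. By (A.3) and Lemma B.8,
$$|E_1f|\le\sum_{m\ge2}\big(CD^4L^{3/2}\kappa^{-1/4}\big)^m\le L^{-1}.\qquad∎$$

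### A.3 Proofs of the corollaries

*Corollary 4.1.1.* Split the dates into residue classes modulo $\lceil4ML\rceil+1$. Apply Assumption 4.2 and the first assertion of Lemma B.1 to each class. This gives $\|T^{-1}\sum_t\eta_t\eta_t'\|\le2$ with probability tending to one. Since
$$\hat w_i'X_t-\eta_{i,t}=(\Lambda^{1/2}V'\hat w_i-e_i)'\eta_t,$$
the first claim follows from Theorem 4.1(i).

Put $\hat\eta_t=\hat w_i'X_t$. By the Cauchy–Schwarz inequality, $T^{-1}\sum_t|\hat\eta_t^2-\eta_{i,t}^2|\to0$ in probability. Let $r_t$ be the supremum, over the parameter set, of the absolute difference between the variances filtered from $\hat\eta_t$ and from $\eta_{i,t}$, both started at one. The filter has geometrically decaying weights, so $T^{-1}\sum_tr_t\to0$ in probability.

The filtered variances are bounded away from zero. Hence the two quasi log-likelihoods differ, uniformly, by at most a constant times
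$$T^{-1}\sum_t\big(r_t+|\hat\eta_t^2-\eta_{i,t}^2|+\eta_{i,t}^2\min\{1,r_t\}\big).$$
This tends to zero, by Cauchy–Schwarz again. The criterion based on $\eta_{i,t}$ converges uniformly by the ergodic theorem. Its limit is uniquely optimized at the true parameter when $a_{ii}>0$ and $z_{i,t}^2$ is non-degenerate (Francq and Zakoïan, 2004). Both conditions follow from $\Theta_{ii}>0$. ∎

*Corollary 5.1.* We have $(\lambda_i-\lambda_j)^2/(\lambda_i\lambda_j)=4\sinh^2(\tfrac12\log(\lambda_j/\lambda_i))\ge\log^2(\lambda_j/\lambda_i)$.

In (i), summing over consecutive intervals of length $T^{-1/4}$ gives $\Delta_i\le C(T^{-1/2}+pT^{-3/4})\le L^{-30}$.

In (ii), some interval of length $T^{-1/4}$ contains at least $cpT^{-1/4}$ of the $\log\lambda_j$. Any $i$ in that interval has $\Delta_i\ge cpT^{-3/4}\ge(DL)^{42}$. ∎

### A.4 Proof of Proposition 5.2

We adapt the delocalization argument of Erdős, Schlein and Yau (2009). Normalize $\mathrm{tr}\,H=p$.

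*A small-ball bound.* Let $\Pi$ be a fixed orthogonal projection of rank $k$ in $\mathbb R^T$, where $k$ is chosen below. Let $g\sim N(0,I_T)$ be independent of the path $\eta^{(i)}$. Given the absolute values of the $\eta_{i,t}$, their signs are independent and uniform. Moreover,
$$E[\,|\cos(a\eta_{i,t})|\mid\text{past}]\le\big((1+e^{-2a^2/M})/2\big)^{1/2}\le e^{-c\min\{a^2,1\}}.$$
Therefore
$$Ee^{-\|\Pi\eta^{(i)}\|^2/2}=E\prod_t\cos((\Pi g)_t\eta_{i,t})\le Ee^{-c\Psi(g)^2},\qquad\Psi(g)^2=\sum_t\min\{(\Pi g)_t^2,1\}.$$
The function $\Psi$ is 1-Lipschitz, and $E\Psi^2\ge c\sum_t\Pi_{tt}=ck$. By Gaussian concentration, the right side is at most $Ce^{-ck}$. With $k=\lceil C\log p\rceil$, Markov's inequality gives $P(\|\Pi\eta^{(i)}\|^2\le ck)\le p^{-3}$.

*The eigenvector equation.* We may assume that $Tk/p^2<1$. Let $Y$ be the $T\times p$ matrix with columns $Y_j=(\lambda_j/T)^{1/2}\eta^{(j)}$. Let $\sigma_1\ge\dots\ge\sigma_p>0$ be its singular values and $u_r$ its left singular vectors. Deleting column $i$ gives a matrix $Y_{-i}$, independent of $Y_i$, with
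$$(\sigma_r^2I-Y_{-i}Y_{-i}')u_r=\pm\sigma_r(\tilde V_r'V_i)Y_i.$$
For $r\le p-k$, let $\Pi$ project on the left singular vectors of $Y_{-i}$ numbered $r,\dots,r+k-1$. By interlacing, their singular values lie in $[\sigma_{r+k},\sigma_r]$. Applying $\Pi$ to the equation gives
$$|\tilde V_r'V_i|\,\|\Pi Y_i\|\le2(\sigma_r-\sigma_{r+k}).$$
So, with probability at least $1-1/p$,
$$\max_{i\in\mathcal I}|\tilde V_r'V_i|\le C\sqrt{T/k}\,(\sigma_r-\sigma_{r+k})\qquad\text{for all }r\le p-k.$$

The differences $\sigma_r-\sigma_{r+k}$ with $r\ge r_0$ sum to at most $k\sigma_{r_0}$, and $E\sigma_{r_0}^2\le p/r_0$. The expectation in the proposition is therefore at most
$$\frac{r_0+k+1}{p}+C\Big(\frac{Tk}{p^2}\cdot\frac p{r_0}\Big)^{1/2}.$$
Take $r_0=\lceil p(Tk/p^2)^{1/3}\rceil$, and note that $k/p\le Tk/p^2$. ∎

## Appendix B: Lemmata

### B.1 Lemmata for the proof of Theorem 4.1

Let $\eta_1,\dots,\eta_n$ be independent copies of $\eta_t$, and let $\Sigma=n^{-1}\sum_r\eta_r\eta_r'$. Then $S=V\Lambda^{1/2}\Sigma\Lambda^{1/2}V'$.

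**Lemma B.1 (Whitening).** *If $pL\le n\le T$, then $\|\Sigma-I\|\le C\sqrt{pL/n}$ except with probability $CL^2/n$. On this event, in the setting of Theorem 4.1, there is an orthogonal matrix $O$ with $\|\Gamma-O\|\le C\epsilon_0$, and $\|\Gamma e_j-V_j\|\le C\epsilon_0$ for all $j$.*

*Proof.* Put $R=\sqrt{pn/L}\ge p$. Assumption 4.1 gives $P(\|\eta\|^2>2R)\le M^4p^2/R^4=M^4L^2/n^2$. Discarding the vectors with $\|\eta\|^2>2R$ therefore changes $\Sigma$ with probability at most $CL^2/n$, and changes its mean by at most $CL/n$.

The remaining summands have norm at most $2R$, and $\|E[\|\eta\|^2\eta\eta']\|\le Cp$. By the matrix Bernstein inequality (Tropp, 2012), their average deviates from its mean by at most $C(\sqrt{pL/n}+RL/n)\le C\sqrt{pL/n}$, except with probability $T^{-2}$.

Since $\Gamma'\Gamma=\Sigma^{-1}$, we may take $O$ to be the polar factor of $\Gamma$. Finally, using $(S-\lambda_jI)V_j=(S-H)V_j$,
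$$\Gamma e_j-V_j=(\lambda_j^{1/2}S^{-1/2}-I)V_j=-\lambda_j^{1/2}(S^{1/2}+\lambda_j^{1/2}I)^{-1}\Gamma(\Sigma-I)e_j.$$
The right side has norm at most $\|\Gamma\|\,\|\Sigma-I\|$. ∎

In the next two lemmata, $p\le TL^{-30}$ and $\Delta_i\le L^{-30}$. Put $J=\mathrm{diag}(J_j)$ with $J_j=\lambda_i/\lambda_j$, and
$$\epsilon=L^{-25},\qquad v=(\epsilon n)^{-1/4}.$$
Treating $\lambda_j\le2\lambda_i$ and $\lambda_j>2\lambda_i$ separately, we find
$$\frac pn+\sum_j\frac1{\sqrt n+n(1-J_j)^2}\le\frac{2T\Delta_i+5p}n\le\epsilon.\tag{B.1}$$
We also have $n^{-1/4}\le v\le1$, $(\sqrt n\,v)^{-1}=\sqrt\epsilon\,v$ and $(nv)^{-1}\le\epsilon v$.

**Lemma B.2 (Resolvent bounds).** *There is a deterministic $\mu\in[1/2,2]$ such that $G=(\Sigma-\mu J-\mathrm ivI)^{-1}$ satisfies*
$$E[1-v\,\mathrm{Im}\,G_{ii}]\le C\sqrt\epsilon,\qquad E[v\,\mathrm{Im}\,\mathrm{tr}\,G]\le C\sqrt{\epsilon n}.$$

*Proof.* Let $\mu$ be any real number for now. Write $\eta$ for the first sample vector, $\eta(j)$ for its $j$th entry, and $G_1$ for the resolvent with this vector left out. Put
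$$q=\frac{\eta'G_1\eta}n,\qquad\gamma=Eq=\frac{E\,\mathrm{tr}\,G_1}n,\qquad\alpha=\frac1{1+\gamma},$$
$$R_j=\frac1{\alpha-\mu J_j-\mathrm iv},\qquad\gamma_R=\frac1n\sum_jR_j,\qquad\tilde v=v+|\alpha|^2\,\mathrm{Im}\,\gamma.$$
With $g_j^2=E\|G_1e_j\|^2\le v^{-2}$, taking imaginary parts gives
$$\frac1n\sum_jg_j^2=\frac{\mathrm{Im}\,\gamma}v,\qquad\frac1n\sum_j|R_j|^2=\frac{\mathrm{Im}\,\gamma_R}{\tilde v}.\tag{B.2}$$

Removing one sample vector changes the trace of the resolvent by at most $1/v$. The bounded differences inequality, Assumption 4.1 and $\|G_1\|_F\le\sqrt p/v$ therefore give
$$\|q-\gamma\|_{L^4}\le C/(\sqrt n\,v)=C\sqrt\epsilon\,v.$$

*An approximate equation.* Suppose that $|\alpha-1|\le1/2$. The Sherman–Morrison formula gives $(1+q)^{-1}=1-\eta'G\eta/n$, which has modulus at most $1+\|\eta\|^2/(nv)$. Splitting according to whether $|q-\gamma|\le1/3$, we obtain
$$|(1+q)^{-1}-\alpha|\le C|q-\gamma|+C\frac{|q-\gamma|^2}v+\frac{|\,\|\eta\|^2-p|}{nv}.$$
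Hence $\|(1+q)^{-1}-\alpha\|_{L^2}\le C\sqrt\epsilon\,v$.

Take the expectation of entry $(j,j)$ of $(\Sigma-\mu J-\mathrm ivI)G=I$. By exchangeability and the Sherman–Morrison formula,
$$1-\frac{EG_{jj}}{R_j}=E\Big[\Big(\frac1{1+q}-\alpha\Big)\eta(j)\,\eta'G_1e_j\Big]+\frac\alpha nE\frac{(\eta'G_1e_j)^2}{1+q}.$$
By Cauchy–Schwarz and the independence of $\eta$ and $G_1$, the two terms are at most $C\sqrt\epsilon\,vg_j$ and $Cg_j/(nv)$ in modulus. So
$$|EG_{jj}-R_j|\le C\sqrt\epsilon\,v\,g_j|R_j|.\tag{B.3}$$
Summing over $j$ and using (B.2),
$$|\gamma-\gamma_R|\le C\sqrt\epsilon\,(\mathrm{Im}\,\gamma\ \mathrm{Im}\,\gamma_R)^{1/2}+\epsilon v.\tag{B.4}$$
In particular, each of $\mathrm{Im}\,\gamma$ and $\mathrm{Im}\,\gamma_R$ is at most twice the other plus $2\epsilon v$.

*Continuity.* Since $\tilde v\ge v+\mathrm{Im}\,\gamma/4$, (B.2) now gives $n^{-1}\sum_j|R_j|^2\le8$. Hence $|\gamma_R|\le\sqrt{8p/n}$, and (B.4) gives $|\gamma|\le C\sqrt\epsilon$.

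Thus $|\alpha-1|\le1/2$ implies $|\alpha-1|\le1/4$. The function $\alpha$ is continuous in $\mu$ and tends to one as $\mu\to-\infty$. So $|\alpha-1|\le1/4$ for every real $\mu$. By the intermediate value theorem, $\mathrm{Re}\,\alpha=\mu$ for some $\mu\in[1/2,2]$.

*Conclusion.* At this $\mu$ we have $1/R_j=\mu(1-J_j)-\mathrm i\tilde v$, so (B.1) gives $n^{-1}\sum_j|R_j|^2\le4\epsilon$. Then $\mathrm{Im}\,\gamma\le8\epsilon\tilde v+2\epsilon v$, which yields
$$\mathrm{Im}\,\gamma\le C\epsilon v,\qquad\tilde v\le(1+C\epsilon)v.$$
The second claim follows because $\epsilon nv^2=\sqrt{\epsilon n}\ge1$. The first follows from (B.3) and $R_i=\mathrm i/\tilde v$. ∎

**Lemma B.3 (Localization in a window).** *Outside an event of probability $0.1+CL^2/n$, some window $U$ satisfies*
$$\|(I-UU')\Gamma e_i\|^2\le L^{-12},\qquad\|U'\Gamma\|^2\le1+L^{-12},\qquad\|U'\Gamma e_i\|^2\ge1-L^{-12}.\tag{B.5}$$

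*Proof.* Put $\Omega=\Sigma-\mu J$ and
$$\omega=1-v\,\mathrm{Im}\,G_{ii}=e_i'\Omega^2(\Omega^2+v^2I)^{-1}e_i\ge0.$$
The matrix $\Omega$ has at most $5v\,\mathrm{Im}\,\mathrm{tr}\,G$ eigenvalues in $[-2v,2v]$. By Lemma B.2 and Markov's inequality, with probability at least $0.9$ this number is at most $C\sqrt{\epsilon n}$ and $\omega\le C\sqrt\epsilon$. We work on this event and on that of Lemma B.1.

We have
$$\Gamma\Omega\Gamma'=I-\mu\lambda_iS^{-1}.$$
The eigenvalues of this matrix in $[-v,v]$ belong to consecutive eigenvectors of $S$. By Ostrowski's theorem on congruent matrices, each ordered eigenvalue of $\Gamma\Omega\Gamma'$ is the corresponding eigenvalue of $\Omega$ times a factor in $[1/2,2]$. So there are at most $\min\{p,C\sqrt{\epsilon n}\}\le k$ such eigenvectors, and some window $U$ contains them all.

The vector $a=v^2(\Omega^2+v^2I)^{-1}e_i$ satisfies $\|a-e_i\|^2\le\omega$ and $\|\Omega a\|^2\le v^2\omega$. For $\tilde a=(\Gamma')^{-1}a$ it follows that $\|\Gamma\Omega\Gamma'\tilde a\|\le2v\sqrt\omega$, and hence $\|(I-UU')\tilde a\|\le2\sqrt\omega$. Also $\|\tilde a-\Gamma e_i\|\le C(\sqrt\omega+\epsilon_0)$. Therefore $\|(I-UU')\Gamma e_i\|^2\le CL^{-12.5}$. Together with $\|\Gamma-O\|\le CL^{-13.5}$, this gives (B.5). ∎

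**Lemma B.4 (The moment operator).** *Let $x_t=Q\eta_t$, where $Q$ is a $d\times p$ matrix with columns $Q_j$ and $\|Q\|\le2$. Define $\mathcal Q:\mathbb R^p\to\mathbb S_d$ by $\mathcal Qy=Q\,\mathrm{diag}(y)Q'$, so that $\mathcal Q^*g=(Q_j'gQ_j)_j$. Then $\mathcal K=\mathcal Q\Theta\mathcal Q^*$, and its singular values sum to at most $Cd$. The values of $\sigma$ in Section 3.1 satisfy the conditions for (3.2).*

*Proof.* The conditional mean of $\eta_t\eta_t'$ given the past is $\mathrm{diag}(h_t)$. Given the information at time $t-2$, $h_t$ is affine in the $z_{r,t-1}^2$. For $l\ne l'$ we have $E[z_r^2z_lz_{l'}]=E[z_lz_{l'}]=0$, so $h_t$ is uncorrelated with $\eta_{l,t-1}\eta_{l',t-1}$. This gives the formula for $\mathcal K$. Its singular values sum to at most $\|\Theta\|\sum_j\|Q_j\|^4\le Cd$.

Assumption 4.1 gives $\|\langle W_s,g\rangle\|_{L^4}\le8M\|g\|_F$. By Minkowski's inequality, $\|W_su\|$ has $L^4$ norm at most $8M\sqrt d$ for a unit vector $u$, and $\|W_s\|_F$ has $L^4$ norm at most $8Md$. The bounds on the matrix second moments follow by Cauchy–Schwarz. ∎

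**Lemma B.5 (Success of a trial).** *Let $i$ be self-exciting and let $U$ satisfy (B.5). Put $Q=U'\Gamma$ and $u=Q_i/\|Q_i\|$. Suppose that $\|\hat{\mathcal K}-\mathcal K\|\le L^{-11}$, as holds in a regular round. Given the first two batches, there is an event that depends only on $\xi_1,\dots,\xi_m$ and has probability at least $n^{-0.8}/5$, on which $\|\Phi-uu'\|\le CL^{-1/2}$ if the round is regular.*

*Proof.* *The matrix $uu'$ survives the truncation.* By (4.1) and Lemma B.4,
$$\langle g,\mathcal Kg\rangle\ge(u'gu)^2/(2M).$$
So $\mathcal K+\tau I$ is invertible. For $g_0=(\mathcal K+\tau I)^{-1}(uu')$ and $y=u'g_0u$, we get $\tau\|g_0\|_F^2\le y-y^2/(2M)\le M/2$.

The orthogonal projection $\Pi=\hat{\mathcal K}\hat{\mathcal K}^+$ satisfies $\|(I-\Pi)\mathcal K\|\le2\tau$. Hence
$$\|(I-\Pi)(uu')\|_F\le3\tau\|g_0\|_F\le CL^{-2}.$$
The map $\mathcal A=\mathcal K\hat{\mathcal K}^+$ has $\|\mathcal A-\Pi\|\le L^{-7}$. Therefore
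$$\|\mathcal A(uu')-uu'\|_F+\|\mathcal A^*(uu')-uu'\|_F\le CL^{-2}.\tag{B.6}$$
By Lemma B.4, $\hat{\mathcal K}$ has at most $Ck/\tau$ singular values of size $\tau$ or more. So $\|\hat{\mathcal K}^+\|_F^2\le CkL^{12}$.

*One factor.* Write $\xi=\zeta uu'+\xi^\perp$, where $\zeta=u'\xi u$ is standard normal and independent of $\xi^\perp$. Then
$$\mathcal A\xi^\perp=Q\,\mathrm{diag}(d)Q',\qquad d=\Theta\mathcal Q^*\hat{\mathcal K}^+\xi^\perp.$$
Each $d_j$ is a centered Gaussian variable with standard deviation at most $C/\tau$. By (B.6), $u'(\mathcal A\xi^\perp)u$ is centered Gaussian with standard deviation at most $CL^{-2}$. So, except with probability $T^{-2}$,
$$|\zeta|\le CL^{1/2},\quad\max_j|d_j|\le CL^{9/2},\quad|u'(\mathcal A\xi^\perp)u|\le CL^{-3/2},\quad\|\hat{\mathcal K}^+\xi\|_F\le C\sqrt k\,L^{13/2}.$$

By (B.5), $\sum_{j\ne i}(Q_j'u)^2=\|Q'u\|^2-\|Q_i\|^2\le2L^{-12}$. With $P=I-uu'$ we have $PQ_i=0$, and thus
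$$\|P(\mathcal A\xi^\perp)u\|=\Big\|\sum_{j\ne i}d_j(Q_j'u)PQ_j\Big\|\le CL^{-3/2}.$$
In a regular round, $\hat K(\hat{\mathcal K}^+\xi)$ is within $CkL^7/\sqrt n\le CL^{-5}$ of $\mathcal A\xi$. Altogether,
$$\|\hat K(\hat{\mathcal K}^+\xi)-\zeta uu'-N\|\le CL^{-3/2},\qquad N=P(\mathcal A\xi^\perp)P.\tag{B.7}$$

*The product.* The Fourier transform of $\phi'$ is integrable, so $\phi$ is Lipschitz in operator norm on symmetric matrices. If $\zeta\ge1/4$, then $\phi(\zeta uu'+N)=uu'+\phi(N)$ and $\phi(N)u=0$. All factors are contractions. So if $\zeta_1,\dots,\zeta_m\ge1/4$ and (B.7) holds for every factor, then
$$\|\Phi-uu'-\phi(N_m)\cdots\phi(N_1)\|\le CmL^{-3/2}\le CL^{-1/2}.$$

The $N_l$ are independent, and $N_l$ has the same law as $-N_l$. Since $\phi(x)^2+\phi(-x)^2\le1$, we have $E\phi(N_l)^2\preceq I/2$. Hence
$$E\|\phi(N_m)\cdots\phi(N_1)\|_F^2\le2^{-m}k\le L^{-12}.$$
This product therefore has norm at most $2L^{-6}$ with probability at least $3/4$. Independently, all the $\zeta_l$ exceed $1/4$ with probability at least $3^{-m}\ge n^{-0.8}/3$. The required event has probability at least $n^{-0.8}/4-mT^{-2}\ge n^{-0.8}/5$. ∎

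### B.2 Lemmata for the proof of Theorem 4.2

**Lemma B.6 (Harmonic polynomials are hard to predict).** *Let $p=k$, let (A.2) hold, and fix $s$. Let $\mathbf X=(X_1,\dots,X_T)$. Under $P_0$, every homogeneous harmonic polynomial $\chi$ on $\mathbb R^T$ of degree $m$, with $1\le m\le D$, satisfies*
$$E\big(E[\chi(\eta^{(i)})\mid\mathbf X]\big)^2\le(Cm/k)^{m/2}E\chi(z)^2.$$

*Proof.* Here $\Lambda$ includes the factor $s$. Let $\hat H=\mathbf X\mathbf X'/T$. By (A.2) and the standard bound for Gaussian sample covariance matrices, the event $\mathcal E=\{\|\hat H-I\|\le C\sqrt{k/T}\}$ has probability at least $1-2e^{-k}$.

Given $\mathbf X$, the matrix $V$ has density proportional to $e^{-\Psi}$ on $SO(k)$, where
$$\Psi(V)=\tfrac T2\,\mathrm{tr}\big(V(\Lambda^{-1}-I)V'(\hat H-I)\big).$$
The unit-speed geodesics are $Ve^{tZ}$, with $Z$ antisymmetric and $\|Z\|_F=1$. On $\mathcal E$, the second derivative of $\Psi$ along such a curve has modulus at most
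$$2T\|\Lambda^{-1}-I\|\,\|\hat H-I\|\le CT\delta\sqrt{k/T}\le Ck/\sqrt\kappa.$$

The Ricci curvature of $SO(k)$ is $(k-2)/4$, so $\mathrm{Ric}+\mathrm{Hess}\,\Psi\ge k/10$. By the Bakry–Émery criterion and Herbst's argument, every 1-Lipschitz function of $V$ is then conditionally sub-Gaussian about its mean, with variance proxy $10/k$ (Anderson, Guionnet and Zeitouni, 2010, Section 4.4). Changing the signs of two columns preserves $\Psi$, so $V_i$ has conditional mean zero. Hence, on $\mathcal E$,
$$E[\,|a'V_i|^m\mid\mathbf X]\le(Cm/k)^{m/2}\|a\|^m\qquad\text{for all }a.\tag{B.8}$$

Let $\tilde V$ be a conditionally independent copy of $V$. Put $y=\eta^{(i)}=\mathbf X'V_i/\sqrt s$ and $\tilde y=\mathbf X'\tilde V_i/\sqrt s$. The left side of the lemma equals $E\chi(y)\chi(\tilde y)$.

The conditional law of $V$ depends on $\mathbf X$ only through $\hat H$. So the law of $(y,\tilde y)$ is invariant under a common orthogonal transformation of $\mathbb R^T$. The addition formula for spherical harmonics gives
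$$E\chi(y)\chi(\tilde y)=\frac{E\chi(z)^2}{E\|z\|^{2m}}\,E\Big[\|y\|^m\|\tilde y\|^m\,\mathsf P_m\Big(\frac{y'\tilde y}{\|y\|\|\tilde y\|}\Big)\Big].$$
Here $\mathsf P_m(t)=E(t+\mathrm i\sqrt{1-t^2}\,\omega_1)^m$ is the normalized Gegenbauer polynomial, with $\omega$ uniform on the unit sphere of $\mathbb R^{T-1}$. Thus $|\mathsf P_m(t)|\le\min\{1,(|t|+C\sqrt{m/T})^m\}$.

On $\mathcal E$, the expression in brackets is at most $(T|V_i'\hat H\tilde V_i|+C\sqrt{mT})^m$ in modulus. By (B.8) and $k\le T$, its conditional mean is at most $T^m(Cm/k)^{m/2}$.

The complement of $\mathcal E$ contributes at most $(2e^{-k}E\|z\|^{4m})^{1/2}\le(CT)^me^{-k/2}$, and $e^{-k}\le(m/k)^m$. Since $E\|z\|^{2m}\ge T^m$, the lemma follows. ∎

**Lemma B.7 (Traces).** *Every symmetric tensor $\mathcal T$ of order $m\ge2$ on $\mathbb R^T$ satisfies $\|\mathcal T-\mathcal T^\circ\|_F\le mT^{-1/2}\|\mathrm{tr}\,\mathcal T\|_F$.*

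*Proof.* The tensor $\mathcal R=\mathcal T-\mathcal T^\circ$ is the symmetrization of $I\otimes\mathcal S$ for some symmetric $\mathcal S$ of order $m-2$.

Identify symmetric tensors of order $r$ with homogeneous polynomials, with inner product $r!\langle\cdot,\cdot\rangle$. Multiplication by $\|x\|^2$ is then adjoint to the Laplacian. For $q$ homogeneous of degree $m-2$,
$$\mathrm{Lap}(\|x\|^2q)=(2T+4m-8)q+\|x\|^2\,\mathrm{Lap}\,q.$$
Taking the inner product with $q$ gives $m!\|\mathcal R\|_F^2\ge2T(m-2)!\|\mathcal S\|_F^2$. Finally,
$$\|\mathcal R\|_F^2=\langle\mathcal T,\mathcal R\rangle=\langle\mathrm{tr}\,\mathcal T,\mathcal S\rangle\le\|\mathrm{tr}\,\mathcal T\|_F\,mT^{-1/2}\|\mathcal R\|_F.\qquad∎$$

**Lemma B.8 (Hermite moments).** *Under Assumption 4.3, $\|E\,\mathrm{He}_m(\bar y)\|_F^2\le(CD^4L^3)^mT^{m/4}$ for $1\le m\le D\le T$.*

*Proof.* The entry of $\mathrm{He}_m(\bar y)$ indexed by $(t_1,\dots,t_m)$ is a product of univariate Hermite polynomials of the $\bar y_t$. The degree of each is the multiplicity of $t$ among the indices. A factor of degree $r$ is at most $(|\bar y_t|+\sqrt D)^r\le T^r$ in modulus.

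Sort the indices and split them into clusters at gaps longer than $\ell=\lceil CDL\rceil$. By β-mixing, the expectation of the entry is within $T^{-m}$ of the product of the expectations over its clusters. These errors have total Frobenius norm at most one.

Consider a cluster of $q$ indices, counted with multiplicity.

- If $q$ is odd, its expectation is zero by symmetry.
- If $q=2$, its expectation is $E\bar y_t\bar y_{t'}-Ey_ty_{t'}$, which is at most $2\|y_t-\bar y_t\|_{L^2}\le CT^{-3/8}$ in modulus.
- If $q\ge4$, Hölder's inequality bounds it by $E(|\bar y_t|+\sqrt D)^q\le C(2\sqrt D)^q(LT^{1/8})^{q-4}$.

In each case the square of the expectation is at most $(CDL^2)^qT^{q/4-1}$. An entry with $r$ clusters thus contributes at most $(CDL^2)^mT^{m/4-r}$. There are at most $m^mT^r(2m\ell+1)^m$ such entries. Summing over $r\le m$ gives the result. ∎

## Appendix C: Mixing and existence of moments

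**Lemma C.1.** *Let the $z_{j,t}$ be iid with a symmetric unimodal density and a finite eighth moment. Let $\bar a$ be the largest off-diagonal row or column sum of $A$, and suppose that*
$$\max_j\|a_{jj}z^2+b_j\|_{L^4}+\bar a\|z^2\|_{L^4}\le\rho<1.$$
*Fix $a>0$. There are constants $M$ and $a_*>0$, depending only on $\rho$, $a$ and the law of $z$, such that:*

*(i) Assumptions 4.1 and 4.2 hold;*

*(ii) if $A$ is diagonal, every component with $a_{ii}\ge a$ is self-exciting;*

*(iii) if $\min_ja_{jj}\ge a$ and $\bar a\le a_*$, every component is self-exciting.*

*Proof.* In this proof, $C$ depends only on $\rho$ and the law of $z$.

The row and column sums of $A+B$ are at most $\rho$. Hence $\|A+B\|\le\rho$ and $h_{j,t}\ge1-\rho$. Minkowski's inequality gives $\|h_{j,t}\|_{L^4}\le1+\rho\max_l\|h_{l,t-1}\|_{L^4}$. Starting the recursion from zero in the remote past and using monotone convergence, we get $\|h_{j,t}\|_{L^4}\le1/(1-\rho)$.

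*Moments.* With $\nu_t=\eta_t^{\odot2}-h_t$,
$$\eta_t^{\odot2}-\iota=\nu_t+\sum_{r\ge0}(A+B)^rA\nu_{t-1-r}.\tag{C.1}$$
Ordered by $t$ and then by $j$, the $\nu_{j,t}$ are martingale differences with bounded $L^4$ norms. Burkholder's inequality then gives Assumption 4.1 for diagonal $g$.

For fixed $t$, the $\eta_{j,t}$ are martingale differences in $j$. Two applications of Burkholder's inequality give
$$\Big\|\sum_l\eta_{l,t}\sum_{j<l}g_{jl}\eta_{j,t}\Big\|_{L^4}^2\le C\sum_l\|\eta_{l,t}\|_{L^8}^2\Big\|\sum_{j<l}g_{jl}\eta_{j,t}\Big\|_{L^8}^2\le C\|g\|_F^2.$$
Applied to $g$ and to its transpose, this covers the off-diagonal part.

*Mixing.* Let a starred stationary copy be independent of the process up to time $0$ and share its innovations at times $1,\dots,r-1$. Then $\sum_jE|h_{j,r}-h_{j,r}^*|\le2p\rho^{r-1}$.

From time $r$ on, couple each $\eta_{j,t}$ maximally with $\eta_{j,t}^*$. By unimodality, for $h\le h^*$ the laws of $\sqrt h\,z$ and $\sqrt{h^*}z$ are within total variation distance $1-\sqrt{h/h^*}\le C(h^*-h)$. As long as the two paths agree, $h_{t+1}-h_{t+1}^*=B(h_t-h_t^*)$. So they agree at all times $t\ge r$, except with probability $Cp\rho^{r-1}$. The starred process is independent of $\{\eta_t\}_{t\le0}$, and hence $\beta(r)\le Cp\rho^{r-1}$.

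*Self-excitation.* The matrix $\Upsilon=\mathrm{Var}(\nu_t)$ is diagonal, with entries between $\mathrm{Var}(z^2)$ and $C$. By (C.1),
$$\Theta=A\Upsilon+\sum_{r\ge0}(A+B)^{r+1}A\Upsilon A'(A'+B)^r.$$
If $A$ is diagonal, so is $\Theta$, and $\Theta_{jj}\ge a_{jj}\mathrm{Var}(z^2)$. This proves (ii).

In general, replace $A$ by its diagonal part on the right side, keeping $\Upsilon$ fixed. This changes the right side by at most $C\bar a$ in operator norm. The result is diagonal, with entries at least $a\,\mathrm{Var}(z^2)$ under the conditions of (iii). So (4.1) holds for every $i$ when $a_*$ is small enough and $M$ is large enough. ∎
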